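\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cleveref}

\newcommand{\eps}{\varepsilon}
\newcommand{\w}{\mathbf{w}}
\newcommand{\costs}{\mathbf{c}}
\newcommand{\Ex}{\mathbb{E}_\theta}

\begin{document}
\title{How Much Decentralization Does a Stake Buy in Truthful Procurement?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Much Decentralization Does a Stake Buy?}
\institute{}
\maketitle

\begin{abstract}
A procurement auction that spreads work over many suppliers invites each of them to bid under many names. Garimidi, Neuder, and Roughgarden suggest protecting their truthful auction by making identities costly, for example through staking. We determine, up to a polylogarithmic factor, how much decentralization this remedy can guarantee. We consider anonymous, dominant-strategy incentive-compatible (DSIC) mechanisms that assign one full unit of work to suppliers with costs in $[0,1]$, use Myerson payments with reserve price $1$, and deter Sybils when each additional identity costs $\eps\le e^{-5}$. With $2\le n\le 1/\eps$ suppliers, the largest fraction of the work that can always be kept from the largest supplier is
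\[
n\eps+\eps\, e^{\sqrt{2\ln(1/\eps)}},
\]
up to a constant factor in the first term and a factor $O(\log^4(1/\eps))$ in the second.

$\qquad$ A mechanism that sets aside $\eps$ of the work for each bid attains the first term, and is optimal up to a factor $1+o(1)$ once $n$ is polynomial in $1/\eps$. For the second term, we give an explicit mechanism and an impossibility proof that combines Sybil attacks at every scale of cost differences. At its worst-case cost vector, the impossibility result persists under individually rational subsidies, provided that total payments are at most $1/\eps$ and $n\ge 8\ln(1/\eps)$.
\end{abstract}

\section{Introduction}

A protocol that buys proofs or other computation from an open set of suppliers has good reasons to avoid depending on the cheapest one. That supplier may fail, or may raise its prices after its competitors have left. Garimidi, Neuder, and Roughgarden~\cite{gnr} therefore study procurement auctions that deliberately give work to more expensive suppliers. Their truthful mechanism uses the $\alpha$-proportional allocation rule ($\alpha$-PAR), under which a bid $b_i$ receives work in proportion to $b_i^{-\alpha}$.

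That mechanism is not Sybil-proof, and a different truthful rule will not repair it. With free identities and the usual normalization of payments, Pan et al.~\cite{pan} show that only the winner-take-all second-price auction survives. The remedy suggested in the conclusion of~\cite{gnr} is to place a Sybil gadget, such as a staking requirement, on top of the auction. A stake does not make identities unique, though. It gives them a price, namely the cost $\eps$ of locking up the capital for one auction. A protocol wants this price to be low, since honest entrants face it too.

We ask how much work a truthful auction can keep away from its largest supplier at a given $\eps$. Two natural guesses are far apart. A protocol can hand $\eps$ of the work to every bid without making a Sybil worthwhile, which suggests an answer of order $\eps$ for two suppliers. On the other hand, the obvious attack is to copy a rival's bid $k$ times. This costs $k\eps$ and may still leave the rival about $1/k$ of the work, which suggests an answer of order $\sqrt\eps$. We show that neither guess is correct.

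\subsection{Summary of results}

We consider anonymous DSIC mechanisms that assign all of the work, accept bids in $[0,1]$, use Myerson payments with reserve price $1$, and let no supplier gain more than $\eps$ per additional identity. Let $s^*(n,\eps)$ be the supremum of the $s$ for which such a mechanism gives every supplier at most $1-s$ of the work, at every vector of $n$ costs. Throughout the paper, $0<\eps\le e^{-5}$ and
\[
\lambda=\ln(1/\eps),\qquad \Phi=\eps\, e^{\sqrt{2\lambda}} .
\]

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ such that for $2\le n\le 1/\eps$,
\[
\max\Big\{(n-1)\eps,\ \frac{\Phi}{1100}\Big\}\ \le\ s^*(n,\eps)\ \le\ \Big(\sqrt{n\eps}+C\lambda^2\sqrt{\Phi}\Big)^2 .
\]
\end{theorem}

For a fixed number of suppliers, the answer as $\eps\to0$ is thus $\eps^{1-o(1)}$, yet it exceeds $\eps$ by more than any power of $\log(1/\eps)$. For $\eps^{-\zeta}\le n\le1/\eps$ with fixed $\zeta>0$, it is $(1+o(1))\,n\eps$. As an example, take the requirement that no supplier hold more than a third of the work. In this class of mechanisms, meeting it requires $n\eps\ge 2/3-o(1)$, and $(n-1)\eps\ge2/3$ suffices. In other words, $n$ identities must together cost about two thirds of the reserve price of the whole job.

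\Cref{sec:setaside} gives the simple mechanism that attains $(n-1)\eps$. \Cref{sec:limits} proves the impossibility result. It applies to each cost vector separately, with a bound that depends on the gap between the two lowest costs. We also show that subsidies do not circumvent the worst-case bound when $n\ge8\lambda$ and total payments are at most $1/\eps$. Finally, an $\alpha$-PAR with reserve price $1$ deters Sybils only if $\alpha\ge\eps^{-1+o(1)}$. It then gives a supplier with twice the lowest cost a share that is exponentially small in $\eps^{-1+o(1)}$.

\Cref{sec:cluster} constructs the cluster mechanism, which keeps $\Phi/1100$ of the work from the largest supplier for all $n\ge2$ at once. This shows that the factor $e^{\sqrt{2\lambda}}$ is necessary, including the constant in its exponent. The construction is meant to locate the boundary of what is possible. With our constants, it improves on the simple mechanism only for extremely small $\eps$. \Cref{sec:conclusion} lists what remains open.

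\subsection{Related Work}

\paragraph*{Sybil-proof auctions and contests.}
False-name bidding in auctions was studied by Yokoo, Sakurai, and Matsubara~\cite{yokoo}. The closest result to ours is that of Pan, Mazorra, Schlegel, and Mamageishvili~\cite{pan}. For the sale of one good, with a zero bid paying zero, they prove that the second-price auction is the only symmetric, non-wasteful, incentive-compatible, and Sybil-proof mechanism. Replacing each cost $c$ by the value $1-c$, this is the case $\eps=0$ of our question. Their proof lower bounds a bidder's utility by letting it copy a rival's bid, and compares this with an identity for average utility. We borrow both ideas, and \Cref{lem:balance} is a localized form of their averaging step. Their theorem gives no rate for $\eps>0$. It needs only attacks with one additional identity, whereas we use attacks with many.

Outside of dominant strategies, Sybil-proofness is compatible with a divided allocation. Examples are the Bayesian mechanisms of~\cite{pan}, Tullock contests~\cite{arnosti,gnr}, and the partial all-pay contests of Li, Wang, and Cartlidge~\cite{li}. Our bounds do not apply to these.

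\paragraph*{Costly identities.}
Wagman and Conitzer~\cite{wagman} find the most responsive false-name-proof voting rule for two alternatives when additional votes are costly. Our question is a counterpart for auctions, and the mechanism of \Cref{sec:setaside} follows the same principle of holding an identity's influence below its price. Mazorra and Della Penna~\cite{mazorra} formalize games with a cost per identity. They also show that the best prior-free Sybil-proof way to share a reward halves each payout whenever a participant joins. We use their halving argument in \Cref{lem:ties} and \Cref{ex:subsidy}.

\section{Model}\label{sec:model}

We use the incomplete-information model of~\cite{gnr}, with the maximum bid scaled to $1$. A protocol has one divisible unit of work. Agent $i$ has a private unit cost $c_i\in[0,1]$, and its utility for a share $x_i$ and a payment $p_i$ is $p_i-c_ix_i$. A mechanism specifies shares and payments for every non-empty finite vector of bids in $[0,1]$. All mechanisms in this paper are Borel measurable, assign all of the work ($x_i\ge0$ and $\sum_ix_i=1$), and are anonymous (permuting the bids permutes the outcome). The social cost is $SC(\costs)=\sum_ic_ix_i(\costs)$.

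We write $\w$ for the bids of an agent's rivals, sorted as $w_1\le w_2\le\cdots$, and $|\w|$ for their number. We write $x(b;\w)$ for the share of a single bid $b$, and $U(c;\w)$ for the utility of an agent with cost $c$ who bids $c$. The vector $\w^{[\ell]}$ consists of $\ell$ copies of $\w$, and commas concatenate bids.

A mechanism is DSIC if no single bid ever earns more than $U(c;\w)$. By Myerson's lemma~\cite{myerson}, this holds exactly when $x(\cdot\,;\w)$ is non-increasing and
\begin{equation}\label{eq:myerson}
U(c;\w)=U(1;\w)+\int_c^1x(b;\w)\,db .
\end{equation}
We treat the cost of an agent's first identity as sunk. Each further one costs $\eps$.

\begin{definition}[Admissible]
A mechanism is admissible if it is DSIC and, for all $c$, $\w$, and $k\ge2$, any $k$ bids submitted against $\w$ give an agent with cost $c$ a total utility $\sum_j(p_j-cx_j)$ of at most $U(c;\w)+(k-1)\eps$.
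\end{definition}

\begin{definition}[Normalized and bounded payments]
A DSIC mechanism is normalized if $U(1;\w)=0$ for all $\w$. It is bounded if $U(1;\w)\ge0$ for all $\w$ and it pays at most $1/\eps$ in total whenever there are at least two bids.
\end{definition}

Normalized payments are the Myerson payments with reserve price $1$. They total at most $1$, so they are bounded. Bounded payments also allow subsidies, and they include the restriction to $[0,1]$ of any individually rational mechanism without a reserve that respects the payment limit. In both cases $p_j\ge b_jx_j$ for every bid.

\begin{definition}[Guarantee]
A mechanism guarantees $s$ for $n$ agents if $\max_ix_i(\costs)\le1-s$ for all $\costs\in[0,1]^n$. The supremum of such $s$ over normalized admissible mechanisms is $s^*(n,\eps)$.
\end{definition}

\section{Set-Aside Mechanism}\label{sec:setaside}

The direct way to use a stake is to offer each identity an amount of work that is never worth more than the identity costs.

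\begin{definition}[Set-aside mechanism]
With $n$ bids, each bid receives $\min\{\eps,1/n\}$ of the work at unit price $1$. The remaining $(1-n\eps)^+$ is bought in a second-price auction with reserve price $1$, with ties split equally.
\end{definition}

\begin{lemma}\label{lem:setaside}
The set-aside mechanism is normalized and admissible, and it guarantees $(n-1)\min\{\eps,1/n\}$ for $n$ agents.
\end{lemma}
\begin{proof}
Both parts are DSIC and normalized, and the guarantee is immediate. An agent's utility per unit of the auctioned part is at most $(w_1-c)^+$, which one truthful bid attains (take $w_1=1$ if there are no rivals). Additional bids can only shrink the auctioned part and the set-aside of the first bid. The set-aside of each additional bid is worth at most $\eps$. \hfill\qed
\end{proof}

\section{Limits of DSIC Mechanisms}\label{sec:limits}

Fix a bounded admissible mechanism. We measure how far the cheapest agent's utility falls below what a second-price auction would give it.

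\begin{definition}[Shortfall]
For non-empty $\w$ and $0\le d\le w_1$, the shortfall is $D(d;\w)=d-U(w_1-d;\w)$.
\end{definition}

The plan is to bound the shortfall at lead $d$ by shortfalls at smaller leads. If the cheapest agent accepts a shortfall rather than copying its rivals, then a crowd of copies must receive substantial work even when it trails by much less than $d$. A second cheap agent could pose as that crowd, so it must be given work to keep it honest. That work comes from the cheapest agent, which creates a shortfall at the smaller scale.

We need three lemmas. The first says that a few tied bids act like a reserve price. Let $\kappa=\lceil2\log_2(1/\eps)\rceil$. Since $\lambda\ge5$, we have $\kappa+1\le4\lambda$ and $\kappa+2\le\lambda^2$.

\begin{lemma}[Ties remove rent]\label{lem:ties}
For non-empty $\w$ and $a\in[0,1]$, we have $U(a;\w,a^{[\kappa]})\le2\eps$.
\end{lemma}
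\begin{proof}
Let $u_j=U(a;\w,a^{[j]})$. An agent with cost $a$ can bid $a$ twice, so $2u_{j+1}\le u_j+\eps$. Hence $u_{j+1}-\eps\le(u_j-\eps)/2$. As $u_0\le1/\eps$, we get $u_\kappa\le\eps+2^{-\kappa}/\eps\le2\eps$. \hfill\qed
\end{proof}

\begin{lemma}[Rescaling]\label{lem:rescale}
For every integer $\ell\ge1$,
\[
D(d;\w)\le D(d/\ell;\w^{[\ell]})+(\ell-1)|\w|\eps .
\]
\end{lemma}
\begin{proof}
Let an agent with cost $w_1-d$ bid $w_1-d/\ell$ and also submit $\ell-1$ copies of $\w$. Write $x=x(w_1-d/\ell;\w^{[\ell]})$. The first bid earns $U(w_1-d/\ell;\w^{[\ell]})+(d-d/\ell)x$. By anonymity, the copies receive $(1-1/\ell)(1-x)$ of the work, and they earn at least $d$ per unit. The total is at least $U(w_1-d/\ell;\w^{[\ell]})+d-d/\ell$. Admissibility gives the claim. \hfill\qed
\end{proof}

The third lemma says that when shortfalls are small, an agent who trails the cheapest one has little utility.

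\begin{lemma}[Balance]\label{lem:balance}
Fix $\w$, possibly empty, and $0<\tau<T\le a\le1$. For $z,v\in[0,T]$, let
\[
R(z,v)=U(a-z;\w,a-v)-U(a;\w,a-v).
\]
If $R(T,v)\ge T-v-\gamma$ for all $v\in[0,\tau]$, then
\[
\int_\tau^TR(\tau,v)\,dv\le\gamma\tau\qquad\text{and}\qquad(T-\tau)\,R(\tau,T)\le\gamma\tau .
\]
\end{lemma}
\begin{proof}
Let $q(z,v)=x(a-z;\w,a-v)$. Then $q$ is non-decreasing in its first argument, $q(z,v)+q(v,z)\le1$, and $R(z,v)=\int_0^zq(y,v)\,dy$. The hypothesis says that for $z\in[0,\tau]$,
\[
\int_z^T\big(1-q(v,z)\big)\,dv\le\gamma+\int_0^zq(v,z)\,dv\le\gamma+\int_0^z\big(1-q(z,v)\big)\,dv .
\]
Integrate over $z\in[0,\tau]$. After exchanging the names $v$ and $z$, the double integral on the right is the part of the left side with $v\le\tau$. Cancelling it leaves
\[
\int_0^\tau\!\!\int_\tau^T\big(1-q(v,z)\big)\,dv\,dz\le\gamma\tau .
\]
The first claim follows from $1-q(v,z)\ge q(z,v)$. The second follows from $1-q(v,z)\ge1-q(T,z)\ge q(z,T)$. \hfill\qed
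\end{proof}

We now combine the lemmas. For $d\in[0,1]$, define
\[
\delta(d)=\sup\Big\{\frac{D(d';\w)^+}{\eps\,(|\w|+\lambda^2)}\ :\ \w\text{ non-empty},\ 0\le d'\le\min\{d,w_1\}\Big\}.
\]
This function is non-decreasing, and it is finite because $D\le1$.

\begin{lemma}[Recursion]\label{lem:recursion}
For all $d\in[\eps,1]$ and all real $M\ge e^3$,
\[
\delta(d)\le5M\lambda+\frac{1+4/\lambda}{\ln M-2}\int_\eps^d\delta(T)\,\frac{dT}{T}.
\]
\end{lemma}
\begin{proof}
It suffices to treat integer $M$ with $4M\lambda$ in place of $5M\lambda$, and then round $M$ up. The right side is non-decreasing in $d$, and shortfalls at leads below $\eps$ are at most $\eps$. So we fix $\w$ and $d\in[\eps,w_1]$, set $E=\eps(|\w|+\lambda^2)$, and bound $D(d;\w)/E$.

Let $a=w_1$ and $\w'=(\w,a^{[\kappa]})$, so that $(|\w'|+2)\eps\le E$. Define
\[
s_\ell(v)=1-x\big(a-v;(\w')^{[\ell]}\big).
\]
This is the share of a crowd that trails the lowest bid by $v$. It is non-increasing in $v$.

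\emph{The cheapest agent's attack.} An agent with cost $a-d$ can add $\kappa$ bids of $a$, each of which earns non-negative utility. Thus $D(d;\w)\le D(d;\w')+\kappa\eps$. By \eqref{eq:myerson},
\[
D\big(d/\ell;(\w')^{[\ell]}\big)\le\int_0^{d/\ell}s_\ell(v)\,dv\le\eps+\int_\eps^d\frac{s_\ell(T/\ell)}{\ell}\,dT .
\]
Together with \Cref{lem:rescale}, this gives for every integer $\ell\ge1$
\begin{equation}\label{eq:leader}
D(d;\w)\le\ell E+\int_\eps^d\frac{s_\ell(T/\ell)}{\ell}\,dT .
\end{equation}

\emph{The second agent's attack.} Fix $T\in[\eps,d]$, let $\tau=T/M$, and define $R$ as in \Cref{lem:balance} for the vector $\w'$. \Cref{lem:ties} gives $U(a;\w',a-v)\le2\eps$. The vector $(\w',a-v)$ has at most $|\w|+4\lambda$ entries, and its lowest is $a-v$. By the definition of $\delta$, the hypothesis of \Cref{lem:balance} therefore holds with
\[
\gamma=(1+4/\lambda)\,E\,\delta(T)+2\eps .
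\]
An agent with cost $a-\tau$ who faces $(\w',a-v)$ can submit $\ell-1$ copies of $\w'$. It then receives $(1-1/\ell)s_\ell(v)$ of the work and earns at least $\tau$ per unit. Hence
\[
R(\tau,v)\ge\tau(1-1/\ell)\,s_\ell(v)-\ell E ,
\]
which also holds trivially for $\ell=1$. For $\ell=1,\dots,M-1$, use this bound on the interval $T/(\ell+1)<v\le T/\ell$, where $s_\ell(v)\ge s_\ell(T/\ell)$. These intervals partition $(\tau,T]$. The first claim of \Cref{lem:balance}, divided by $\tau$, yields
\begin{equation}\label{eq:second}
\sum_{\ell=1}^{M-1}\omega_\ell\,\frac{T\,s_\ell(T/\ell)}{\ell}\le\gamma+ME\ln M,\qquad\text{where }\omega_\ell=\frac{\ell-1}{\ell(\ell+1)} .
\end{equation}

\emph{Averaging.} Since $\omega_\ell=\frac1{\ell+1}-\frac1{\ell(\ell+1)}$, the weights sum to at least $\ln M-2$, and $\ln M-2\ge\frac13\ln M\ge1$. Average \eqref{eq:leader} with weights proportional to $\omega_\ell$, and apply \eqref{eq:second} under the integral. Using $\int_\eps^ddT/T\le\lambda$ and $2\eps\le E$, we obtain
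\[
\frac{D(d;\w)}{E}\le M+\lambda+3M\lambda+\frac{1+4/\lambda}{\ln M-2}\int_\eps^d\delta(T)\,\frac{dT}T .
\]
Finally, $M+\lambda\le M\lambda$. \hfill\qed
\end{proof}

The best choice of $M$ is roughly $\delta$ itself. Then $\ln\delta$ grows at rate about $1/\ln\delta$ as a function of $\ln d$, which is the source of the exponent $\sqrt{2\lambda}$. \Cref{app:limits} carries out the calculation and proves the following bound.

\begin{lemma}[Shortfall bound]\label{lem:shortfall}
For all non-empty $\w$ and $0\le d\le w_1$,
\[
D(d;\w)\le10e^8\lambda^2\,(|\w|+\lambda^2)\,\Phi .
\]
\end{lemma}

Let $\Psi=30e^8\lambda^4\Phi$. Then $D(d;\w)\le\Psi-4\eps$ whenever $|\w|\le\lambda^2$.

\begin{theorem}[Concentration]\label{thm:limits}
Consider an admissible mechanism and costs $c_1\le\dots\le c_n$ with $n\ge2$. Let $s=1-x_1(\costs)$.
\begin{enumerate}
\item[(a)] If the mechanism is normalized, then $SC(\costs)-c_1\le n\eps+2\sqrt{\Psi s}$. If also $\Delta=c_2-c_1>0$, then
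\[
s\le\Big(\sqrt{n\eps/\Delta}+2\sqrt\Psi/\Delta\Big)^2 .
\]
\item[(b)] If the mechanism is bounded, $n\ge8\lambda$, and $\costs=(0,1,\dots,1)$, then $s\le(\sqrt{n\eps}+3\sqrt\Psi)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $0<u<1-c_1$. Apply \Cref{lem:balance} with $\w$ empty, $a=1$, $T=1-c_1$, $\tau=T-u$, and $\gamma=\Psi$. Its second claim gives $U(c_1+u;c_1)\le\Psi/u$. An agent with cost $c_1+u$ who faces only the bid $c_1$ can submit $c_2,\dots,c_n$. Therefore
\[
SC(\costs)-c_1-us=\sum_{j\ge2}(c_j-c_1-u)\,x_j(\costs)\le\Psi/u+n\eps .
\]
This also holds for $u\ge1-c_1$, where the left side is non-positive. Optimizing over $u>0$ gives the first claim. For the second, note that $\Delta s\le SC(\costs)-c_1$, and that $y^2\le A+By$ implies $y\le\sqrt A+B$ for $A,B\ge0$.

(b) Let $0<u<1$. By \Cref{lem:ties,lem:shortfall}, we may apply \Cref{lem:balance} with $\w=1^{[\kappa]}$, $a=T=1$, $\tau=1-u$, and $\gamma=\Psi-2\eps$. This gives $U(u;1^{[\kappa]},0)\le2\eps+\gamma/u\le\Psi/u$. An agent with cost $u$ who faces $(1^{[\kappa]},0)$ can submit $k=n-1-\kappa$ bids of $1$, so
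\[
(1-u)\,s\,\frac{k}{n-1}\le\Psi/u+k\eps .
\]
Since $k\ge(n-1)/2$, we get $s\le n\eps+us+2\Psi/u$. This is trivially true for $u\ge1$ as well. Hence $s\le n\eps+2\sqrt{2\Psi s}$, and we finish as in (a). \hfill\qed
\end{proof}

Part (a) at $\costs=(0,1,\dots,1)$ is the upper bound in \Cref{thm:main}. The condition on $n$ in part (b) is needed up to a constant factor, as the halving rewards of~\cite{mazorra} show.

\begin{example}\label{ex:subsidy}
Let $n_0=\lfloor\log_2(1/\eps)\rfloor$ and $S_n=(2^{n_0+1-n}-1)^+$. With $n\le n_0$ bids, split the work equally at unit price $1$ and pay each bid an additional $S_n$. With more bids, run a second-price auction. The mechanism is DSIC and pays at most $2^{n_0}\le1/\eps$. If an agent faces $m<n_0$ rivals, then $k\ge2$ bids earn at most $1+kS_{m+k}\le1+2S_{m+2}=S_{m+1}$, which one truthful bid already earns. Against more rivals, additional bids never help. So bounded admissible mechanisms can be uniform for all $n\le\log_2(1/\eps)$.
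\end{example}

We can also evaluate the proposal to combine an $\alpha$-PAR with staking. (If some bids are zero, we let them share the work equally.)

\begin{corollary}
If the normalized $\alpha$-PAR mechanism is admissible, then $\alpha\ge1/(2\Psi)-1$. An agent whose cost is twice a positive lowest cost then receives at most $2^{1-1/(2\Psi)}$ of the work.
\end{corollary}
\begin{proof}
Against a single bid of $1$, we have $\Psi\ge D(1;1)=\int_0^1\frac{b^\alpha}{1+b^\alpha}\,db\ge\frac1{2(\alpha+1)}$. The agent in question receives at most $2^{-\alpha}$. \hfill\qed
\end{proof}

\section{Cluster Mechanism}\label{sec:cluster}

We now show that the growth permitted by \Cref{lem:recursion} can be realized. The lowest bid receives most of the work, and the rest goes to a cluster of bids near the second-lowest. Each ingredient of the mechanism answers one attack.
\begin{itemize}
\item The cheapest agent could add its own bids to the cluster. To offset this, a cluster of size $m$ costs an agent with lead $d$ an amount $G(md)$ of utility, for an increasing concave $G$. This is the form suggested by \Cref{lem:rescale}.
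\item The cheapest agent could displace the cluster by underbidding it with a second bid. We make the cluster wide enough that this lowers its price by more than it gains.
\item The runner-up could pose as a large cluster. We give an isolated runner-up a bonus share, so that one bid does about as well.
\end{itemize}

Set $\eta=\eps/7$, $K=e^{\sqrt{2\lambda}}$, and $W=\lambda K\eps$. For a count $m$, write $\bar m=\min\{m,K\}$. For $r,z\ge0$, define
\begin{gather*}
\psi(r)=\sqrt{4+2\ln\max\{1,r/W\}}-2,\qquad Z(r)=re^{\psi(r)},\\
g(z)=\frac{\eta}{\max\{W,Z^{-1}(z)\}},\qquad G(z)=\int_0^zg(y)\,dy,\\
\sigma(z)=z\,g(z),\qquad h(r)=\sigma(Z(r)).
\end{gather*}
The bonus is $\beta(t,r)=\big(h(\min\{t,r\})-\sigma(t)\big)^+/t$, with $\beta(0,r)=0$. The total share of an isolated runner-up will be $X(t,r)=g(t)+\beta(t,r)$. For $t>0$, this equals $\max\{g(t),\,h(\min\{t,r\})/t\}$.

\begin{definition}[Cluster mechanism]
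A lone bid receives all the work. Otherwise, sort the bids as $b_{(1)}\le b_{(2)}\le\cdots$, with $b_{(3)}=1$ if there are only two. Let $t=b_{(2)}-b_{(1)}$ and $r=b_{(3)}-b_{(2)}$. Call one lowest bid the leader and the other bids followers.
\begin{enumerate}
\item For $\theta\in[0,W]$, the $\theta$-cluster consists of the followers that are at most $b_{(2)}+\theta$. If it has $m$ members, they split $\bar m\,g(\bar mt)$ equally. Each follower receives the average of its part over a uniform $\theta\in[0,W]$.
\item If $r>W$, the lowest follower also receives $\beta(t,r)$.
\item The leader receives the remaining work.
\end{enumerate}
If several bids are lowest, the shares are averaged over the choice of leader. Payments are given by \eqref{eq:myerson} with $U(1;\w)=0$.
\end{definition}

The next two lemmas collect the calculus that we need. Both are proved in \Cref{app:cluster}.

\begin{lemma}[Parameters]\label{lem:params}
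\begin{enumerate}
\item[(a)] The function $g$ is non-increasing, and $\sigma$ and $h$ are non-decreasing. The function $X(t,r)$ is non-increasing in $t$, non-decreasing in $r$, and at most $\eta/W$. If $r\le W$, then $\beta(t,r)=0$.
\item[(b)] $K\eta/W\le1/4$, $\ \sigma(K)\le K\eta$, $\ G(K)\le W/2$, and $\sigma(1)\ge\Phi/1100$.
\end{enumerate}
\end{lemma}

In particular, each follower receives at most $\eta/W$, and the followers together receive at most $1/4$.

The bonus creates a fourth attack, since the leader can cancel it by placing a bid just behind the runner-up. However, that bid also lowers the leader's payment, which includes the utility it would have had as the runner-up. The function $\psi$ is chosen so that this loss covers the gain.

\begin{lemma}[Cancelling the bonus does not pay]\label{lem:bonus}
For $d,r\ge0$, let
\[
N(d,r)=\int_0^rX(t,r-t)\,dt-\int_0^d\beta(t,r)\,dt .
\]
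Then $N(d,0)=0$, and $N(d,r)$ is non-decreasing in $r$.
\end{lemma}

Next we compute the utility of a truthful bid against a non-empty $\w$. If there is only one rival, set $w_2=1$, without counting this as a bid. Let $m(\theta)$ be the number of rivals that bid at most $w_1+\theta$, and let $\Ex$ denote the average over $\theta\in[0,W]$. For $c\ge w_1$, define
\[
V(c;\w)=\int_{\min\{c,w_2\}}^{w_2}X(b-w_1,\,w_2-b)\,db .
\]

\begin{lemma}[Truthful utility]\label{lem:truthful}
The cluster mechanism is DSIC. For $c\in[w_1,1]$ and $d\in[0,w_1]$,
\begin{gather}
|U(c;\w)-V(c;\w)|\le\eta,\label{eq:follow}\\
\big|U(w_1-d;\w)-\big(d-\Ex G(\bar m(\theta)d)+N(d,w_2-w_1)\big)\big|\le\eta .\label{eq:lead}
\end{gather}
\end{lemma}
\begin{proof}
A leading bid $w_1-t$ receives $1-L(t;\w)\ge3/4$, where
\[
L(t;\w)=\Ex\big[\bar m(\theta)\,g(\bar m(\theta)t)\big]+\beta(t,w_2-w_1).
\]
If $w_2-w_1\le W$, the bonus vanishes. Otherwise $L(t;\w)=X(t,w_2-w_1)$. In both cases $L$ is non-increasing in $t$.

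Now consider a follower $b\ge w_1$, which receives at most $1/4$. If $b<w_2-W$, it receives $X(b-w_1,w_2-b)$. This is non-increasing in $b$ and at least $g(b-w_1)$. If $w_2-W\le b\le w_2$, its part of each cluster is $(\bar m/m)\,g(\bar m(b-w_1))$. This is at most $g(b-w_1)$, and it is non-increasing in $b$ because the cluster size $m$ is non-decreasing in $b$. If $b>w_2$, its part of the $\theta$-cluster is the same as at $b=w_2$ up to $b=w_2+\theta$, and zero afterwards. So $x(\cdot\,;\w)$ is non-increasing, and the mechanism is DSIC.

Extend the integrand of $V$ by zero beyond $w_2$. For $b>w_1$, the share $x(b;\w)$ minus this integrand lies in $[-\eta/W,0]$ on $[w_2-W,w_2]$, lies in $[0,\eta/W]$ on $(w_2,w_2+W]$, and vanishes elsewhere. This proves \eqref{eq:follow}. Then \eqref{eq:lead} follows from \eqref{eq:follow} at $c=w_1$ and $U(w_1-d;\w)=U(w_1;\w)+\int_0^d(1-L(t;\w))\,dt$. \hfill\qed
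\end{proof}

\begin{theorem}\label{thm:cluster}
The cluster mechanism is normalized and admissible, and it guarantees $\Phi/1100$ for every $n\ge2$.
\end{theorem}
\begin{proof}
Since $t\le1$, every cluster receives $\bar m\,g(\bar mt)\ge\sigma(\bar m)\ge\sigma(1)$. The leader has the largest share, so the guarantee follows from \Cref{lem:params}.

It remains to rule out Sybil attacks. An agent with no rivals earns $1-c$ by bidding truthfully, and total payments never exceed $1$. So fix a non-empty $\w$ and $k\ge2$ bids of an attacker. Let $\Pi(c)$ be the total utility of these bids at cost $c$. We show that
\begin{equation}\label{eq:goal}
\Pi(c)\le U(c;\w)+(3k+1)\eta ,
\end{equation}
which suffices because $3k+1\le7(k-1)$. From now on, $b_{(i)}$, $t$, and $r$ refer to the combined vector, which has at least three bids.

If there is a tie for the lowest bid, we prove \eqref{eq:goal} for each choice of leader and then average. For a fixed choice, a bid $b_j$ that faces the other bids $\w'$ is assigned the payment $p_j=b_jx_j+U(b_j;\w')$. The monotonicity shown in \Cref{lem:truthful} holds for either role of a tied bid, so $p_j-cx_j\le U(c;\w')$ for every $c$. Moreover, a follower would receive nothing if it raised its bid above $b_{(3)}+W$. Hence
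\begin{equation}\label{eq:price}
p_j\le(b_{(3)}+W)\,x_j\qquad\text{for every follower }j .
\end{equation}

\smallskip\noindent\emph{Case 1: a rival leads.} The attacker receives at most $1/4$ of the work, while a single bid below $w_1$ receives at least $3/4$. So $\Pi(c)-U(c;\w)$ is increasing on $[0,w_1]$, and we may assume $c\ge w_1$.

Suppose $r>W$. Then only the lowest follower is given work or payment. If it is a rival, then $\Pi(c)=0$. If it is the attacker's, let $\w'$ be all the other bids. We have $w'_1=w_1$ and $w'_2\le w_2$, so $V(c;\w')\le V(c;\w)$. By \eqref{eq:follow}, $\Pi(c)\le U(c;\w')\le U(c;\w)+2\eta$.

Suppose $r\le W$, so that there is no bonus. Let $b=b_{(2)}$, and let $y_\theta$ be the attacker's part of the $\theta$-cluster. By \eqref{eq:price}, each of its bids has $p_j-bx_j\le2Wx_j\le2\eta$. Thus
\[
\Pi(c)\le(b-c)\,\Ex y_\theta+2k\eta .
\]
We are done if $b\le c$. Otherwise $t\ge b-c>0$. Fix $\theta$, let $m$ be the size of the cluster, and put $z=\bar mt$ and $r_0=\max\{W,Z^{-1}(z)\}$. Then $y_\theta\le\sigma(z)/t$ and $y_\theta\le kg(z)=k\eta/r_0$. Hence
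\[
(b-c)\,y_\theta\le(b-c-r_0)^+\,\sigma(z)/t+k\eta .
\]
If $b-c>r_0$, then $r_0<t$. Since $b\le w_2$, every $b'\in[c,b-r_0]$ then satisfies
\[
X(b'-w_1,\,w_2-b')\ge X(t,r_0)\ge h(r_0)/t\ge\sigma(z)/t .
\]
So in any case $(b-c)\,y_\theta\le V(c;\w)+k\eta$. Now \eqref{eq:follow} gives \eqref{eq:goal}.

\smallskip\noindent\emph{Case 2: the attacker leads.} The attacker receives at least $3/4$ of the work, while a single bid above $w_1$ receives at most $1/4$. So we may assume $c=w_1-d$ with $d\ge0$. Let $\w'$ be the vector of all followers.

Suppose first that $r>W$ and that the lowest follower is a rival. Then the attacker's followers get nothing, $w'_1=w_1$, and $W<r\le w_2-w_1$. Against both $\w$ and $\w'$, all clusters have size one. By \eqref{eq:lead} and \Cref{lem:bonus},
\[
\Pi(c)\le U(c;\w')\le d-G(d)+N(d,r)+\eta\le U(c;\w)+2\eta .
\]

In all other situations, we will show that
\begin{equation}\label{eq:goal2}
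\Pi(c)\le d-\Ex G(\bar m(\theta)d)+3k\eta .
\end{equation}
This implies \eqref{eq:goal}, by \eqref{eq:lead} and $N\ge0$. Let $\xi=w_1-b_{(2)}\ge0$. Either $r\le W$, or $r>W$ and the lowest follower is the attacker's. In the second situation $b_{(3)}\le w_1$ and $\xi>W$. In both, $b_{(3)}\le w_1+W$. So \eqref{eq:price} gives $p_j-w_1x_j\le2\eta$ for each follower.

The leader has share $x_0=1-L(t;\w')\ge3/4$. By \eqref{eq:myerson}, its payment is
\[
p_0=b_{(2)}x_0-Q+U(b_{(2)};\w'),\qquad Q=\int_0^tL(t';\w')\,dt'-t\,L(t;\w')\ge0 .
\]
Furthermore, $U(b_{(2)};\w')\le(b_{(3)}+W-b_{(2)})\,\eta/W\le\xi/4+2\eta$. It follows that $p_0-w_1x_0\le-Q-\xi/2+2\eta$. Let $y$ be the rivals' total share. Summing over the attacker's bids,
\begin{equation}\label{eq:attack}
\Pi(c)=d(1-y)+\sum_j(p_j-w_1x_j)\le d-(dy+Q)-\xi/2+2k\eta .
\end{equation}
If $\xi>W$, then $\xi/2\ge G(K)\ge G(\bar m(\theta)d)$ for all $\theta$, and \eqref{eq:goal2} follows.

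So let $\xi\le W$. Then $r\le W$, and there is no bonus. Suppose the $\theta$-cluster has $M$ members, of which $m$ are rivals. Then $dy+Q=\Ex A_\theta$, where
\[
A_\theta=G(\bar Mt)+\Big(\frac{dm\bar M}{M}-\bar Mt\Big)g(\bar Mt)\ \ge\ G\Big(\frac{dm\bar M}{M}\Big)\ \ge\ 0
\]
by the concavity of $G$. For $\theta\ge\xi$, we have $m=m(\theta-\xi)\ge1$ and $m\le M\le m+k$. Consequently,
\[
\frac{\bar m}{m\bar M/M}=\frac{\max\{K,M\}}{\max\{K,m\}}\in\Big[1,\,1+\frac kK\Big].
\]
Since $g(z)\le\sigma(K)/z$ for $0<z\le K$, this gives
\[
G(d\bar m)-G\Big(\frac{dm\bar M}M\Big)\le\sigma(K)\ln\Big(1+\frac kK\Big)\le k\eta .
\]
Using $G(K)\le W/2$ once more, we conclude that
\[
dy+Q\ge\frac1W\int_0^{W-\xi}G(\bar m(\theta)d)\,d\theta-k\eta\ge\Ex G(\bar m(\theta)d)-\frac\xi2-k\eta .
\]
Substituting into \eqref{eq:attack} proves \eqref{eq:goal2}. \hfill\qed
\end{proof}

\Cref{lem:setaside}, \Cref{thm:limits}(a), and \Cref{thm:cluster} together prove \Cref{thm:main}.

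\section{Conclusion}\label{sec:conclusion}

Among anonymous truthful mechanisms that assign all the work and use a reserve price, a stake buys decentralization at a nearly linear rate. In large markets, nothing asymptotically improves on setting aside a fixed amount of work for each bid. In small markets, better design gains a factor of $e^{\sqrt{2\ln(1/\eps)}}$, up to polylogarithmic terms, and no more. A protocol that needs a constant guarantee from a small total stake must therefore give up one of our assumptions.

\paragraph*{Model extensions.}
Our bounds for small markets differ by a factor of $O(\lambda^4)$, and we have not determined the correct power of $\lambda$. We also require that truthful bidding under one identity be optimal against every vector of rival bids. It would be useful to know the corresponding rate under Bayesian incentive constraints, or when the protocol may leave some work unassigned. Finally, we treat the first stake as sunk. A model with entry would make $n$ depend on $\eps$.

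\paragraph*{Empirical extensions.}
In large markets, the guarantee is governed by $n\eps$. This is the total cost of the suppliers' locked capital per auction, divided by the reserve price. It could be estimated for deployed prover markets from stake sizes, interest rates, and the frequency of auctions.

\begin{thebibliography}{8}

\bibitem{arnosti}
Arnosti, N., Weinberg, S.M.: Bitcoin: A natural oligopoly. Management Science \textbf{68}(7) (2022)

\bibitem{gnr}
Garimidi, P., Neuder, M., Roughgarden, T.: Beyond winner-take-all procurement auctions. arXiv:2603.27779 (2026)

\bibitem{li}
Li, Y., Wang, Z., Cartlidge, J.: Sybil-proof allocation mechanisms for block-production rights: Participation, concentration, and MEV capture. arXiv:2612.21054 (2026)

\bibitem{mazorra}
Mazorra, B., Della Penna, N.: The cost of Sybils, credible commitments, and false-name proof mechanisms. arXiv:2301.12813 (2023)

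\bibitem{myerson}
Myerson, R.B.: Optimal auction design. Mathematics of Operations Research \textbf{6}(1), 58--73 (1981)

\bibitem{pan}
Pan, M., Mazorra, B., Schlegel, C., Mamageishvili, A.: On Sybil-proof mechanisms. arXiv:2407.14485 (2024)

\bibitem{wagman}
Wagman, L., Conitzer, V.: Optimal false-name-proof voting rules with costly voting. In: Proceedings of AAAI (2008)

\bibitem{yokoo}
Yokoo, M., Sakurai, Y., Matsubara, S.: The effect of false-name bids in combinatorial auctions: New fraud in internet auctions. Games and Economic Behavior \textbf{46}, 174--188 (2004)

\end{thebibliography}

\appendix

\section{Supplementary Material}

\subsection{\Cref{sec:limits} Proofs}\label{app:limits}

\begin{proof}[of \Cref{lem:shortfall}]
We must show that $\delta(1)\le10e^8\lambda^2e^{\sqrt{2\lambda}}$. For $y\in[0,\lambda]$, let
\[
I(y)=5e^3\lambda^2+\int_0^y\delta(\eps e^{v})\,dv,\qquad J(y)=\ln\frac{I(y)}{5\lambda^2}-2 .
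\]
Then $J$ is absolutely continuous and non-decreasing, with $J(0)=1$. Apply \Cref{lem:recursion} with $d=\eps e^y$ and $M=I(y)/(5\lambda^2)\ge e^3$. This gives
\begin{equation}\label{eq:ode}
\delta(\eps e^y)\le\frac{I(y)}\lambda+\Big(1+\frac4\lambda\Big)\frac{I(y)}{J(y)}\le I(y)\Big(\frac1{J(y)}+\frac5\lambda\Big).
\end{equation}
Hence $J'\le1/J+5/\lambda$ almost everywhere.

Let $\hat J(y)=\sqrt{1+2y}+5y/\lambda$. At almost every point where $J>\hat J$, we have $J'\le1/\sqrt{1+2y}+5/\lambda=\hat J'$. Since $J(0)=\hat J(0)$, it follows that $J\le\hat J$ on $[0,\lambda]$. In particular, $J(\lambda)\le\sqrt{2\lambda}+6$. By \eqref{eq:ode} at $y=\lambda$,
\[
\delta(1)\le2I(\lambda)=10\lambda^2e^{J(\lambda)+2}\le10e^8\lambda^2e^{\sqrt{2\lambda}} .
\]
\hfill\qed
\end{proof}

\subsection{\Cref{sec:cluster} Proofs}\label{app:cluster}

\begin{proof}[of \Cref{lem:params}]
(a) The function $Z$ is an increasing bijection of $[0,\infty)$ and is the identity on $[0,W]$. So $g$ is non-increasing and at most $\eta/W$. We have $h(r)=\eta r/W$ for $r\le W$, and $h(r)=\eta e^{\psi(r)}$ for $r\ge W$. Thus $h$ and $\sigma=h\circ Z^{-1}$ are non-decreasing. For $r>W$,
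\begin{equation}\label{eq:psi}
r\,\psi'(r)=\frac1{\psi(r)+2}\le\frac12 ,
\end{equation}
so $h(r)/r$ is non-increasing and at most $\eta/W$. The claims about $X$ follow from
\[
X(t,r)=\max\big\{g(t),\,\min\{h(t)/t,\,h(r)/t\}\big\}\quad(t>0),\qquad X(0,r)=\eta/W .
\]
If $r\le W$, then $h(\min\{t,r\})=\sigma(\min\{t,r\})\le\sigma(t)$, so $\beta(t,r)=0$.

(b) First, $K\eta/W=1/(7\lambda)\le1/4$. Next, $\ln(1/W)=\lambda-\sqrt{2\lambda}-\ln\lambda$ lies in $[0,\lambda]$ for $\lambda\ge5$. Hence $W\le1$ and $\psi(1)\le\sqrt{2\lambda}$, so $Z(1)\le K$. This gives $g(K)\le g(Z(1))=\eta$, that is, $\sigma(K)\le K\eta$. It follows that
\[
G(K)\le\eta+\sigma(K)\ln(K/W)\le\eta+K\eta(\lambda-\ln\lambda)\le K\eta\lambda=W/7 .
\]
Finally, let $r=Z^{-1}(1)\ge W$ and $\psi=\psi(r)$. Then $\ln(1/W)=\ln(r/W)+\psi=\psi^2/2+3\psi$. Using $\ln\lambda\le\sqrt{2\lambda}$,
\[
(\psi+3)^2=9+2\lambda-2\sqrt{2\lambda}-2\ln\lambda\ge\big(\sqrt{2\lambda}-2\big)^2 .
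\]
So $\sigma(1)=\eta e^\psi\ge\Phi/(7e^5)\ge\Phi/1100$. \hfill\qed
\end{proof}

\begin{proof}[of \Cref{lem:bonus}]
Since $\beta(t,0)=0$, we have $N(d,0)=0$. Write $N(d,r)=\rho(r)-B(r)$ for the two integrals in its definition. Because $\sigma(t)=h(Z^{-1}(t))$,
\[
\beta(t,r)=\frac1t\int_0^rh'(y)\,\mathbf 1[\,y<t<Z(y)\,]\,dy .
\]
By Fubini's theorem, $B$ and $\rho$ are absolutely continuous. For almost every $r$,
\begin{align*}
B'(r)&\le h'(r)\int_r^{Z(r)}\frac{dt}t=h'(r)\,\psi(r),\\
\rho'(r)&=g(r)+\int_0^r\frac{h'(y)}{r-y}\,\mathbf 1[\,y<r-y<Z(y)\,]\,dy .
\end{align*}
It suffices to show that $\rho'(r)\ge h'(r)\psi(r)$. This is clear for $r\le W$, where $\psi(r)=0$.

Let $r>W$. The indicator in $\rho'(r)$ equals one for $Z^{-1}(r)<y<r/2$. Therefore
\[
r\rho'(r)\ge\sigma(r)+\big(h(r/2)-\sigma(r)\big)^+=\max\{\sigma(r),h(r/2)\}\ge\eta e^{\psi(r/2)} .
\]
The last step uses $h(r/2)=\eta e^{\psi(r/2)}$ if $r/2\ge W$, and $\sigma(r)\ge\sigma(W)=\eta$ otherwise. By the definition of $\psi$, we have $(\psi(r)+2)^2-(\psi(r/2)+2)^2\le2\ln2\le2$. So $\psi(r)-\psi(r/2)\le2/(\psi(r)+2)$. Using $e^{-u}\ge1-u$ and \eqref{eq:psi},
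\[
r\rho'(r)\ge\eta e^{\psi(r)}\Big(1-\frac2{\psi(r)+2}\Big)=\frac{h(r)\,\psi(r)}{\psi(r)+2}=r\,h'(r)\,\psi(r).
\]
\hfill\qed
\end{proof}

\end{document}
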